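\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Dt}{\Delta}
\newcommand{\st}{\mathrm{s.t.}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Tightness under cop-SOS convexity]{A Short Proof of Tightness for Sparse Copositive Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhong, Zhou, Nie and Tang showed that their sparse Moment-SOS relaxations are tight for minimizing a sum of cop-SOS convex polynomials over a polyhedron in the nonnegative orthant. We give a short proof of this theorem. Its tools are a separating hyperplane, Farkas' lemma, and the fact that a convex function of one variable lies between its tangent and its chord. It needs no integration, quadrature or semidefinite duality. The proof also removes the strict feasibility assumption and shows that the SOS relaxation attains its optimal value.
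\end{abstract}

\keywords{cop-SOS convexity, sparse Moment-SOS relaxation, tightness, quadratic module}
\subjclass[2020]{90C23, 90C22, 90C25}

\maketitle

\section{Introduction}

Let $\Dt_1,\ldots,\Dt_m$ be sets whose union is $[n]\coloneqq\{1,\ldots,n\}$, and let $f_i$ be a real polynomial in the variables $x_{\Dt_i}\coloneqq(x_j)_{j\in\Dt_i}$. The \emph{sparse copositive polynomial optimization} problem is
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\min\limits_{x\in\re^n} & f(x)\coloneqq f_1(x_{\Dt_1})+\cdots+f_m(x_{\Dt_m})\\
\st & Ax=b,\ Cx\ge d,\ x\ge 0,
\end{array}\right.
\end{equation}
where $A\in\re^{m_1\times n}$, $C\in\re^{m_2\times n}$, $b\in\re^{m_1}$ and $d\in\re^{m_2}$ are arbitrary. We write $K$ for its feasible set and $f_{min}$ for its optimal value.

Zhong, Zhou, Nie and Tang \cite{ZZNT} adapted the sparse Moment-SOS relaxations of \cite{Las06,Waki06} to \eqref{eq:pop}. Their main tightness theorem \cite[Theorem~4.4]{ZZNT} assumes that every $f_i$ is cop-SOS convex and that both relaxations have optimizers. It asserts that the moment relaxation has the value $f_{min}$ and yields a minimizer of \eqref{eq:pop}. If \eqref{eq:pop} is strictly feasible, it also asserts that the SOS relaxation has the value $f_{min}$, and that the optimal multipliers admit a certificate of the lowest order.

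Theorems of this kind go back to Helton and Nie \cite[Lemmas~7, 8]{HN10}, who integrated Gram matrices to show that the Taylor remainder of an SOS-convex polynomial is a sum of squares (SOS). Lasserre \cite[Theorems~2.6, 3.3]{Las09} deduced a Jensen inequality and the tightness of dense relaxations. The sparse SOS-convex case is treated in \cite{NQTZ}. For Hessians in a quadratic module, we refer to Nie \cite{Nie12} and to \DJ ura\v{s}inovi\'c and Lasserre \cite{DL26}. The latter evaluate the Taylor integral by a positive quadrature rule. Their theorem concerns the dense moment relaxation on a compact set, at an order that depends on the Hessian certificate.

The only proof of \cite[Theorem~4.4]{ZZNT} known to us is the original one. It first integrates weighted sums of squares to obtain a Jensen inequality. It then appeals to the existence of a moment vector whose moment and localizing matrices are positive definite, and to the strong duality theorem of semidefinite programming. Two degree bounds are left implicit there: one puts the Taylor remainder in the truncated quadratic module, and the other lowers the order of the final certificate.

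\medskip\noindent
{\bf Contributions.}
We prove the whole theorem, including both degree bounds, from two short lemmas.
\begin{itemize}
\item Nothing is integrated. Lemma~\ref{lm:tangent} puts the Taylor remainder in the sparse quadratic module by convexity in one variable. Gram matrices, quadrature rules and closedness of the module are not needed.
\item Semidefinite duality is not used, and no interior moment vector is constructed. Lemma~\ref{lm:tangent} settles both relaxations, and we never need to know that they are dual to each other.
\item Two hypotheses become unnecessary. Theorem~\ref{thm:main} assumes neither strict feasibility nor the existence of an SOS optimizer.
\end{itemize}
The individual devices are classical, and they are credited where they occur. What we add is the shorter route through them.

Section~\ref{sec:pre} fixes notation and states the two textbook facts that we use. Section~\ref{sec:rel} recalls the relaxations and proves the degree bound. The theorem is proved in Section~\ref{sec:cvx}. Section~\ref{sec:ex} has two examples, and Section~\ref{sec:con} concludes.

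\section{Preliminaries}\label{sec:pre}

\noindent{\it Notation.}
We write $\re[x_{\Dt_i}]$ for the real polynomials in $x_{\Dt_i}$, and $\re[x_{\Dt_i}]_k$ for those of degree at most $k$. The nonnegative orthant is $\re^n_+$ and the Euclidean norm is $\|\cdot\|$. Put
\[
\delta\coloneqq\deg(f),\qquad k_0\coloneqq\lceil\delta/2\rceil .
\]
As in \cite{ZZNT}, relaxation orders are positive, so $\delta\ge1$ throughout.

\subsection{Two facts about convex sets}
The first is the separating hyperplane theorem \cite[Theorem~11.3]{Roc70} for a point and a cone. The cone need not be closed.
\begin{itemize}
\item[(S)] Let $S\ni0$ be a convex cone in a finite dimensional real vector space $W$, and let $r\in W\setminus S$. Then some nonzero linear functional $\ell$ on $W$ satisfies $\ell\ge0$ on $S$ and $\ell(r)\le0$.
\end{itemize}
The second is the affine form of Farkas' lemma \cite[Corollary~7.1h]{Sch86}. Denote
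\[
g(x;\lambda,\mu)\coloneqq\lambda^T(Ax-b)+\mu^T(Cx-d).
\]
\begin{itemize}
\item[(F)] If $K\ne\emptyset$, then every affine function that is nonnegative on $K$ equals $g(x;\lambda,\mu)+\eta^Tx+\eta_0$ for some $\lambda\in\re^{m_1}$, $\mu\in\re_+^{m_2}$, $\eta\in\re^n_+$ and $\eta_0\ge0$.
\end{itemize}

\subsection{Sparse polynomials and moments}
Let $Q$ be the convex cone of all finite sums of terms
\begin{equation}\label{eq:terms}
q^2\quad\text{or}\quad x_jq^2,\qquad\text{where } i\in[m],\ q\in\re[x_{\Dt_i}],\ j\in\Dt_i .
\end{equation}
Let $Q_k$ consist of the sums in which every term has degree at most $2k$. These are the cones $\mathrm{Qmod}[x]_{spa}$ and $\mathrm{Qmod}[x]_{spa,2k}$ of \cite{ZZNT}. They contain $1,x_1,\ldots,x_n$, and their members are nonnegative on $\re^n_+$.

Let $\mathbb U_k$ be the set of exponents of the monomials that lie in some $\re[x_{\Dt_i}]_{2k}$. For $y\in\re^{\mathbb U_k}$ and $p=\sum_{\alpha\in\mathbb U_k}p_\alpha x^\alpha$, put
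\[
\langle p,y\rangle\coloneqq\sum_{\alpha\in\mathbb U_k}p_\alpha y_\alpha,\qquad
\pi(y)\coloneqq\big(\langle x_1,y\rangle,\ldots,\langle x_n,y\rangle\big).
\]
The moment matrix $M_i[y]$ is the matrix of the quadratic form $q\mapsto\langle q^2,y\rangle$ on $\re[x_{\Dt_i}]_k$. For $j\in\Dt_i$, the localizing matrix $L_{ij}[y]$ is that of $q\mapsto\langle x_jq^2,y\rangle$ on $\re[x_{\Dt_i}]_{k-1}$. By definition, all these matrices are positive semidefinite exactly when
\begin{equation}\label{eq:pos}
\langle p,y\rangle\ge0\quad\text{for all } p\in Q_k .
\end{equation}

\section{The sparse Moment-SOS relaxations}\label{sec:rel}

For an order $k\ge k_0$, the sparse moment relaxation of \cite{ZZNT} is
\begin{equation}\label{eq:mom}
\left\{\begin{array}{cl}
\min & \langle f,y\rangle\\
\st & A\pi(y)=b,\ C\pi(y)\ge d,\\
& M_i[y]\succeq0,\ L_{ij}[y]\succeq0\quad(i\in[m],\ j\in\Dt_i),\\
& y\in\re^{\mathbb U_k},\ y_0=1,
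\end{array}\right.
\end{equation}
and the sparse SOS relaxation is
\begin{equation}\label{eq:sos}
\left\{\begin{array}{cl}
\max & \gamma\\
\st & f-g(x;\lambda,\mu)-\gamma\in Q_k,\\
& \gamma\in\re,\ \lambda\in\re^{m_1},\ \mu\in\re_+^{m_2}.
\end{array}\right.
\end{equation}
Call their optimal values $f_k^{smo}$ and $f_k^{spa}$. For each $v\in K$, the vector $(v^\alpha)_{\alpha\in\mathbb U_k}$ is feasible for \eqref{eq:mom} with value $f(v)$, and evaluating the constraint of \eqref{eq:sos} at $v$ gives $\gamma\le f(v)$. Hence
\begin{equation}\label{eq:lower}
f_k^{smo}\le f_{min},\qquad f_k^{spa}\le f_{min}.
\end{equation}

All the degree bounds we need come from the next lemma. It is the familiar observation that leading terms cannot cancel on a cone with interior; see \cite{KM02,Net09}.

\begin{lem}\label{lm:degree}
If $p\in Q$ and $\deg(p)\le2k$, then $p\in Q_k$.
\end{lem}
\begin{proof}
Write $p$ as a sum of nonzero terms $p_s$ of the form \eqref{eq:terms}. Choose $v\in\re^n_+$ at which none of their leading forms vanishes. The univariate polynomial $p_s(tv)$ has degree $\deg(p_s)$. It is nonnegative for $t\ge0$, so its leading coefficient is positive. Thus $p(tv)$ has degree $\max_s\deg(p_s)$, which is therefore at most $2k$.
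\end{proof}

\section{The cop-SOS convexity}\label{sec:cvx}

\begin{defi}[{\cite[Definition~4.2]{ZZNT}}]
The polynomial $f_i\in\re[x_{\Dt_i}]$ is \emph{cop-SOS convex} if its Hessian with respect to $x_{\Dt_i}$ has the form
\begin{equation}\label{eq:cop}
\nabla^2f_i=P_{i0}P_{i0}^T+\sum_{j\in\Dt_i}x_jP_{ij}P_{ij}^T
\end{equation}
for some matrix polynomials $P_{ij}$ in $x_{\Dt_i}$.
\end{defi}

Regarding $f_i$ as a polynomial in all of $x$ gives the same notion: set the other variables to zero and keep the rows indexed by $\Dt_i$.

\begin{lem}\label{lm:tangent}
If every $f_i$ is cop-SOS convex and $u\in\re^n_+$, then
\[
r\coloneqq f-f(u)-\nabla f(u)^T(x-u)\in Q .
\]
\end{lem}
\begin{proof}
Write $f=a_0+\cdots+a_\delta$, with $a_s$ homogeneous of degree $s$ in $x-u$. Then $r=a_2+\cdots+a_\delta$ lies in $W\coloneqq\operatorname{span}\{a_2,\ldots,a_\delta\}$. Put $z\coloneqq u+t(x-u)$ and $z_0\coloneqq1$. Differentiating $f(z)=\sum_st^sa_s$ twice in $t$ and using \eqref{eq:cop}, we get
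\begin{equation}\label{eq:second}
\sum_{s\ge2}s(s-1)t^{s-2}a_s
=\sum_{i=1}^m\ \sum_{j\in\{0\}\cup\Dt_i}z_j\,\big\|P_{ij}(z_{\Dt_i})^T(x-u)_{\Dt_i}\big\|^2 .
\end{equation}
For each $t\in[0,1]$ this polynomial lies in $Q\cap W$, because $z_j=tx_j+(1-t)u_j$ is a nonnegative combination of $x_j$ and $1$ for $j\ge1$.

Suppose $r\notin Q$. By (S), some nonzero linear functional $\ell$ on $W$ has $\ell\ge0$ on $Q\cap W$ and $\ell(r)\le0$. By \eqref{eq:second}, the polynomial $\varphi(t)\coloneqq\sum_{s\ge2}\ell(a_s)t^s$ is convex on $[0,1]$. So it lies between its tangent at $0$ and its chord:
\[
0\le\varphi(t)\le t\varphi(1)=t\,\ell(r)\le0\qquad(0\le t\le1).
\]
Hence every coefficient $\ell(a_s)$ vanishes and $\ell=0$, a contradiction.
\end{proof}

The expression on the right of \eqref{eq:second} is the one that is integrated in \cite[Lemma~4.3]{ZZNT}. The second paragraph of the proof is a version of the mean value theorem for vector valued functions \cite{McL65}. Separation within a linear span is used similarly in \cite{BT06}.

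The following theorem contains \cite[Theorem~4.4]{ZZNT}.

\begin{thm}\label{thm:main}
Let every $f_i$ be cop-SOS convex, and let $y^*$ be an optimizer of \eqref{eq:mom} at an order $k\ge k_0$.
\begin{enumerate}
\item[(i)] We have $f_k^{smo}=f_{min}$, and $\pi(y^*)$ is a minimizer of \eqref{eq:pop}.
\item[(ii)] The relaxation \eqref{eq:sos} has an optimizer. Every optimizer $(\gamma^*,\lambda^*,\mu^*)$ satisfies $\gamma^*=f_{min}$ and
\[
f-g(x;\lambda^*,\mu^*)-f_{min}\in Q_{k_0}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $u\coloneqq\pi(y^*)$. Taking $p=x_j$ in \eqref{eq:pos} gives $u\ge0$, so $u\in K$. By Lemmas~\ref{lm:tangent} and~\ref{lm:degree},
\begin{equation}\label{eq:split}
f=f(u)+\nabla f(u)^T(x-u)+r,\qquad r\in Q_k .
\end{equation}
The middle term pairs to zero with $y^*$. So \eqref{eq:pos} and \eqref{eq:lower} give
\[
f_{min}\le f(u)\le f(u)+\langle r,y^*\rangle=\langle f,y^*\rangle=f_k^{smo}\le f_{min}.
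\]

(ii) Since $u$ minimizes $f$ on the convex set $K$, the directional derivative $\nabla f(u)^T(x-u)$ is nonnegative for $x\in K$. Applying (F) to it turns \eqref{eq:split} into
\[
f-g(x;\lambda,\mu)-f_{min}=\eta^Tx+\eta_0+r\in Q_k .
\]
By \eqref{eq:lower}, the triple $(f_{min},\lambda,\mu)$ is optimal for \eqref{eq:sos}. Thus every optimizer has $\gamma^*=f_{min}$. The polynomial $f-g(x;\lambda^*,\mu^*)-f_{min}$ then lies in $Q$ and has degree at most $2k_0$, so it lies in $Q_{k_0}$ by Lemma~\ref{lm:degree}.
\end{proof}

\begin{rmk}
The chain of inequalities in (i) is the usual one \cite{DL26,Las09,ZZNT}. Taking multipliers from the original problem, as in (ii), follows \cite{Las09}. It is also done in \cite[Theorem~4.1]{ZZNT}, where it yields nonnegativity on the orthant rather than membership in $Q$. Some form of (F) is unavoidable, since for affine $f$ part (ii) is the duality theorem of linear programming.
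\end{rmk}

\begin{rmk}
Part (i) alone needs neither (S) nor (F). With $u=\pi(y^*)$, consider $\psi(t)\coloneqq\langle f(u+t(x-u)),y^*\rangle$. It is convex on $[0,1]$ by \eqref{eq:second}, Lemma~\ref{lm:degree} and \eqref{eq:pos}, and $\psi'(0)=0$. Hence $f(u)=\psi(0)\le\psi(1)=f_k^{smo}$.
\end{rmk}

\section{Examples}\label{sec:ex}

The first example has no strictly feasible point, that is, no $x>0$ with $Ax=b$ and $Cx>d$.

\begin{Example}
Let $\Dt_1=\{1,2\}$ and $\Dt_2=\{2,3\}$, and consider
\[
\left\{\begin{array}{cl}
\min & (x_1+x_2)^3+(x_2+x_3)^3\\
\st & x_1+x_2+x_3=2,\ x_1-x_2+x_3\ge2,\ x\ge0.
\end{array}\right.
\]
Both summands are cop-SOS convex, and the constraints force $x_2=0$. The minimizer is $u=(1,0,1)$, with $f_{min}=2$. For $\lambda=3$ and $\mu=0$, the certificate in the proof of Theorem~\ref{thm:main} reads
\begin{align*}
f-3(x_1+x_2+x_3-2)-2
={}&3x_2+(x_1+x_2+2)(x_1+x_2-1)^2\\
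&+(x_2+x_3+2)(x_2+x_3-1)^2 .
\end{align*}
\end{Example}

Lemma~\ref{lm:degree} does not involve convexity. For every $f$, it shows that the feasible set of \eqref{eq:sos} is the same for all $k\ge k_0$. This answers a question left open in \cite[Example~5.3]{ZZNT}.

\begin{Example}
In that example, $f=x_1x_2+x_2x_3+x_3x_4+x_4x_5+x_5x_1$ and $f_{min}=0$, and the question is whether the hierarchy converges. If \eqref{eq:sos} were feasible at some order, then $f-g(x;\lambda,\mu)-\gamma$ would lie in $Q_1$. Its quadratic part $f$ would then be a sum of squares of linear forms. But $f(1,-1,0,0,0)=-1$. So $f_k^{spa}=-\infty$ for every $k$, and the finite values computed there are not the exact values of the relaxations.
\end{Example}

\section{Conclusions}\label{sec:con}

Under cop-SOS convexity, the objective exceeds its tangent plane at any point of the orthant by a member of the sparse quadratic module. This follows from convexity in one variable and a separating hyperplane. Pairing the resulting identity with an optimal moment vector shows that \eqref{eq:mom} is tight. Applying Farkas' lemma to its affine part shows that \eqref{eq:sos} is tight, with no strict feasibility assumption.

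\end{document}
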